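# A bandwidth-independent bound on the Kerr penalty of the band-limited optical fiber channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the channel governed by the nonlinear Schrödinger equation with distributed Gaussian noise. The field is periodic, with a period that tends to infinity, and an ideal distributed filter confines it to a band that is uniformly loaded with Gaussian signals. The user occupies a central part of this band, or all of it, and has dispersion parameter $\tilde\beta\ge2$. We prove, nonperturbatively in the nonlinearity and in the noise, that the user's information rate is at least $\log(1+\mathrm{SNR})-\log(1+c_0\mu^b+c_0\mu^2)$. Here $b$ and $c_0$ are positive absolute constants, and the parameter $\mu$ depends only on the fiber and on the spectral densities of the signal and the noise. For small $\mu$ the loss therefore stays small at every bandwidth, whereas perturbation theory and the Gaussian-noise model give a loss that grows with the bandwidth. When the user occupies the whole band and SNR is fixed, the capacity tends to $\log(1+\mathrm{SNR})$ and the Gaussian input becomes optimal as $\gamma LP/\sqrt{\tilde\beta}\to0$, however large the nonlinear phase $\gamma LP$ is.

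## I. Introduction

An optical fiber carries so much information mainly because its bandwidth is so large. In a linear channel with white Gaussian noise every degree of freedom carries

$$\log(1+\mathrm{SNR}) \tag{1}$$

nats [1], so at fixed spectral densities the capacity is proportional to the bandwidth. In a fiber the Kerr effect couples all frequencies, and the nonlinear phase $\gamma LP$ grows in proportion to the occupied band. Here $\gamma$ is the Kerr coefficient, $L$ is the distance and $P$ is the power. It is therefore not clear that the rate per degree of freedom survives when the band is widened.

Perturbation theory suggests that it does not. Reznichenko, Chernykh, Sedov and Terekhov [2] found the optimal input distribution and the mutual information at large SNR to second order in $\gamma$. For a large dispersion parameter $\tilde\beta$ their correction to (1) is of the order $-(\gamma LP)^2\log\tilde\beta/\tilde\beta$, and they concluded that the effective nonlinearity is $\gamma LP/\sqrt{\tilde\beta}$. The same asymptotics had appeared in Ref. [3], where the logarithm is included in the suggested expansion parameter. The distinction matters. At fixed spectral density $\gamma LP/\sqrt{\tilde\beta}$ does not depend on the bandwidth, while $\log\tilde\beta$ diverges. A logarithm of the bandwidth, or of the number of channels, also multiplies the interference power in the model of Mitra and Stark [4] and in the Gaussian-noise model [5]. The rates given by these models tend to zero as channels are added.

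Much of this interference is slowly varying phase noise, which a receiver can track. This idea has given improved rates in perturbative models and in simulations [6–8], and we use it below. Few results avoid such approximations. Yousefi, Kramer and Kschischang [9] showed that (1) is an upper bound for the band-limited nonlinear Schrödinger equation (NLSE). Sefidgaran and Yousefi [10] obtained a high-power lower bound for a split-step model with a fixed number of samples. Kazakopoulos and Moustakas [11] expressed the low-noise rate through scattering data and evaluated it numerically for wideband Gaussian input. We know of no earlier rigorous lower bound that remains positive as the bandwidth grows.

In the present paper we prove such a bound. We consider the NLSE with an ideal distributed filter, in the limit of a long signal period, and we assume that the whole passband is loaded at one spectral density. For a central user with $\tilde\beta\ge2$ we show that the loss relative to (1) is at most

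$$\log(1+c_0\mu^b+c_0\mu^2),\qquad \mu=\kappa\sqrt{1+\mathrm{SNR}},\qquad \kappa=\pi\sqrt2\,\Big(1+\frac1{\mathrm{SNR}}\Big)\frac{|\gamma|LP}{\sqrt{\tilde\beta}} .$$

The positive constants $b$ and $c_0$ are absolute; we do not compute them. The bound holds for both signs of the dispersion and for any number of interfering channels. The term $\mu^2$ is the interference-to-noise ratio of the Gaussian-noise model with its logarithm removed. If there are no interfering channels, the bound and Ref. [9] together determine the capacity up to an error that vanishes with $\mu$.

The main difficulty is that the Kerr term is large at each point of the fiber and only its accumulated effect is small. We control this effect with the transformation that maps the NLSE to the Heisenberg magnet [12, 13]. A lattice version of this transformation was applied to white-noise data in Ref. [14]. The closest analytical work is that of Deya [15], who uses the Zakharov–Shabat transfer matrix and rough paths to prove convergence of the band-limited, noiseless, defocusing NLSE with white-noise data on a circle of fixed length. We need a different estimate: one that is local in time and frequency, uniform in the period, and valid with noise. We do not use the results of Refs. [14, 15].

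The paper is organized as follows. Section II describes the channel. Section III states the estimate for the propagating signal. Section IV derives the bound on the mutual information, and Section V applies it to the capacity and to the optimal input. The estimate of Section III is proved in Appendix A, using the Gaussian calculations of Appendix B.

## II. Model of the channel

### A. The input signal model

The user has bandwidth $W=2\pi/T_0$ and sends $n=2M+1$ symbols in a frame of period $nT_0$:

$$X(t)=\sum_{k=-M}^{M}C_k\,s(t-kT_0),\qquad s(t)=\frac1n\sum_{|j|\le M}e^{i\omega_jt},\qquad \omega_j=\frac{jW}{n}.$$

The pulse $s$ is the periodic version of the sinc pulse. The *Gaussian input* has independent circular Gaussian symbols of variance $P$. Equivalently, the coefficients of $X$ in the orthonormal Fourier basis are independent and have variance $PT_0$.

The fiber passes a band $\tilde W\ge W$, which consists of the frequencies $\omega_j$ with $|j|\le\tilde M=\lfloor M\tilde W/W\rfloor$. The modes $M<|j|\le\tilde M$ carry the signal $X'$ of the other wavelength channels. Its Fourier coefficients are independent circular Gaussian variables of the same variance $PT_0$. Neither the transmitter nor the receiver knows them. For $\tilde W=W$ there are no other channels.

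### B. The signal propagation model

The field obeys

$$\partial_z\psi+i\beta\,\partial_t^2\psi-i\gamma\,\Pi\big(|\psi|^2\psi\big)=\eta,\qquad \psi(0,t)=X(t)+X'(t), \tag{2}$$

where $\Pi$ is the projection onto the passband. The noise $\eta$ is circular Gaussian, independent of the input and white in $z$. Its spectral density in the passband is $Q$ per unit length. We assume $\beta\gamma\ne0$ and $P,Q>0$.

Equation (2) is the model of Ref. [9], and it describes a fiber with a distributed brick-wall filter [16]. The same frequency cutoff is present in the path-integral action of Ref. [2], but there the band outside $W$ contains no input signal.

### C. The receiver model

The receiver keeps the modes $|j|\le M$ of $\psi(L,t)$, removes the linear dispersion and projects the result onto the pulses $s(t-kT_0)$. This gives the symbols $\tilde C_k$. For the Gaussian input we define the information rate, in nats per symbol,

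$$I_G=\liminf_{M\to\infty}\frac1n\,I(\{C\};\{\tilde C\}).$$

The dimensionless parameters are

$$\mathrm{SNR}=\frac{PT_0}{QL},\qquad \tilde\beta=\frac{|\beta|LW^2}{2},\qquad \kappa=|\gamma|(PT_0+QL)\sqrt{\frac{L}{|\beta|}},\qquad \mu=\kappa\sqrt{1+\mathrm{SNR}}. \tag{3}$$

This $\kappa$ equals the one in the Introduction. It contains the spectral densities $PT_0$ and $QL$, and no bandwidth.

### D. Dimensionless variables

We measure $z$ in units of $L$ and put $x=t/\sqrt{|\beta|L}$. We put $q=\sqrt{|\gamma|L/2}\,\psi$ for $\beta<0$, and take the complex conjugate for $\beta>0$. With $\sigma=-\operatorname{sign}(\beta\gamma)$, Eq. (2) becomes

$$dq=(iq_{xx}+\mathcal N)\,dz+dw,\qquad \mathcal N=2i\sigma\,\Pi(|q|^2q),\qquad 0\le z\le1. \tag{4}$$

The user's band is $|k|<N_0=\sqrt{\tilde\beta/2}$. The period is $T=\pi n/N_0$, and frequencies lie on the lattice $(2\pi/T)\mathbb Z$. Each orthonormal Fourier coefficient of the input has variance $v_0$. Each coefficient of the Brownian motion $w$ has variance $\nu z$. Here

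$$v:=v_0+\nu=\kappa/2,\qquad \nu/v=1/(1+\mathrm{SNR}).$$

Below, $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $c$ is an absolute constant that may change from line to line.

## III. Statistics of the propagating signal

In this section the passband is any interval $B=(-N_1,N_2)$ whose ends lie midway between lattice points. We assume $N_1,N_2\ge1$ and write

$$N=\max(N_1,N_2),\qquad \lambda=N/\min(N_1,N_2).$$

**Lemma 1.** *At every distance $z$, the Fourier coefficients of $q$ in $B$ are independent circular Gaussian variables of variance $v_z=v_0+\nu z$.*

*Proof.* The noiseless flow is Hamiltonian and conserves $\int|q|^2dx$. It therefore preserves every centered isotropic Gaussian distribution. Adding the noise of a short section only increases the variance. We alternate these two operations and let the step tend to zero. The scheme converges pathwise, since the drift is smooth and $\int|q|^2dx$, a multiple of a squared Bessel process, does not explode. ∎

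Lemma 1 says nothing about the joint distribution at two distances. To compare the output with the input we take test functions $f(z,x)$ and $g(z,x)$ and write $q(f)=\int_{\mathbb R}fq\,dx$. Equation (4) gives

$$dq(f)=q(f_z+if_{xx})\,dz+\mathcal N(f)\,dz+dw(f). \tag{5}$$

The total contribution of the Kerr term to the product $q(f)\overline{q(g)}$ is therefore

$$\mathcal D(f,g)=\int_0^1\Big[\mathcal N(f)\,\overline{q(g)}+q(f)\,\overline{\mathcal N(g)}\Big]dz. \tag{6}$$

A common phase rotation cancels in this product. Even so, the integrand in (6) is typically of the size $v^2N$. The following estimate shows that the integral does not grow with $N$.

**Proposition 2.** *There is an absolute constant $a$ such that, if $v\le1$ and $T\ge1/v$,*

$$\|\mathcal D(f,g)\|_4\le c\,\lambda^a\,v^2\,\|f\|_*\|g\|_*,\qquad \|f\|_*=\max_{i\le1,\ j\le3}\ \sup_{z,x}\,(1+|x|)^a|\partial_z^i\partial_x^jf| .$$

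The proof is given in Appendix A.

## IV. Mutual information

**Theorem 3.** *There are absolute constants $b\in(0,1)$ and $c_0\ge1$ with the following property. For the channel of Section II with $\tilde\beta\ge2$ and any $\tilde W\ge W$,*

$$I_G\ \ge\ \log(1+\mathrm{SNR})-\log\big(1+c_0\mu^b+c_0\mu^2\big). \tag{7}$$

The rest of this section is the proof. For $\kappa\ge1$ the right-hand side is negative, so we assume $\kappa<1$. Note that $N_0\ge1$.

Let $u_z=e^{-iz\partial_x^2}q(z)$. Up to invertible linear maps and complex conjugation, the input and the output are the Fourier coefficients of $u_0$ and $u_1$ with $|k|<N_0$. We cut the signal into time–frequency blocks of about $d$ degrees of freedom, where $d\ge4$ will be chosen at the end. In each block the output is close to a complex multiple of the input, and these multiples have small entropy.

### A. Time–frequency blocks

Fix a real smooth function $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(\cdot-j)^2=1$. For $|k|<N_0$ put

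$$\chi_j(k)=\chi(\varphi(k)-j),\qquad \varphi(k)=k+\log\frac{N_0+k}{N_0-k},$$

and put $\chi_j=0$ elsewhere. Then $\sum_j\chi_j^2=1$ in the user's band. Let

$$k_j=\varphi^{-1}(j),\qquad \delta_j=1-|k_j|/N_0,\qquad l_j=\min(1,N_0\delta_j)\ge\delta_j.$$

The length of the support of $\chi_j$ and the integral of $\chi_j^2$ are comparable to $l_j$. The $r$-th derivative of $\chi_j$ is at most $c_rl_j^{-r}$. On the support, $1-|k|/N_0$ is comparable to $\delta_j$. We will use a finite set of indices $j$ that does not depend on $M$, and we take $M$ large.

Fix $j$. Let $y_z=\chi_j(-i\partial_x)u_z$ and $n_j=\sum_k\chi_j(k)^2$. For an interval $J$, let $Z_z\in L^2(J)$ be the restriction of $y_z$ to $J$. By Lemma 1 it is Gaussian with covariance $v_zK$, where

$$0\le K\le1,\qquad m:=\operatorname{tr}K=|J|\,n_j/T.$$

We consider intervals with $d\le m\le4d$, so that $|J|\le cd/l_j$.

Since the eigenvalues of $K$ lie in $[0,1]$, we have $\mathbb E\,e^{-s|Z_0|^2/v_0}\le(1+s)^{-m}$ for $s\ge0$. Multiplying by $s$ and integrating gives the second of the bounds

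$$\big\||Z_z|^2\big\|_2\le v(m+1),\qquad \big\||Z_0|^{-2}\big\|_2\le\frac1{v_0(m-2)}. \tag{8}$$

The first follows from the Gaussian fourth moment.

Itô's formula gives the operator identity

$$Z_1Z_1^*-Z_0Z_0^*=\mathcal M+\nu K+\mathcal D_J. \tag{9}$$

Here $\mathcal D_J$ is the contribution of the Kerr term. The term $\mathcal M$ is a stochastic integral whose Hilbert–Schmidt norm satisfies

$$\mathbb E\big[\|\mathcal M\|_{HS}^2\,\big|\,u_0\big]=2m\nu\int_0^1\mathbb E\big[|Z_z|^2\,\big|\,u_0\big]dz. \tag{10}$$

To estimate $\mathcal D_J$ we move the block to the origin. By translation invariance we may assume $0\in J$. Choose a lattice point $\xi$ with $|\xi-k_j|\le2$ and $|\xi|\le\min(|k_j|,N_0-1)$. The field

$$\tilde q(z,x)=e^{-i\xi x-i\xi^2z}\,q(z,x+2\xi z)$$

solves (4) in a shifted band, for which $N_1,N_2\ge1$ and $\lambda\le2/\delta_j$. Moreover,

$$y_z(x)=e^{i\xi x}\,\tilde q(f^x),\qquad f^x(z,x')=\int_{\mathbb R}\chi_j(\xi+k)\,e^{ik(x-x')+ik^2z}\,\frac{dk}{2\pi}.$$

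These test functions satisfy $f_z+if_{x'x'}=0$. For $x\in J$, integration by parts bounds $\|f^x\|_*$ by $c$ times a fixed power of $d/\delta_j$. The kernel of $\mathcal D_J$ is $e^{i\xi(x-y)}\mathcal D(f^x,f^y)$.

Put $\theta=\sqrt{\nu/v}$, so that $v=\mu\theta/2$. Proposition 2 gives an absolute constant $a_1\ge1$ such that

$$\big\|\,\|\mathcal D_J\|_{HS}\big\|_4,\ \ \|\operatorname{tr}\mathcal D_J\|_4\ \le\ v\theta r_j,\qquad r_j=c\,\mu\,(d/\delta_j)^{a_1}. \tag{11}$$

### B. The error in one block

Let $\alpha_J$ be the complex number that minimizes $|Z_1-\alpha Z_0|^2$, and let $A_J$ be the minimum. We estimate $A_J$ in two ways.

First, $A_J$ is the trace of (9) multiplied by the projection orthogonal to $Z_0$. The stochastic integral contributes zero to the mean. Hence

$$\mathbb E A_J\le m\nu+2v\theta r_j\le m\nu\,(1+r_j/\theta). \tag{12}$$

Second, we have the identity

$$\|Z_1Z_1^*-Z_0Z_0^*\|_{HS}^2=\big(|Z_1|^2-|Z_0|^2\big)^2+2|Z_0|^2A_J .$$

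We divide (9) by $\sqrt2\,|Z_0|$ and use (8), (10), (11) and $\|K\|_{HS}\le\sqrt m$. Since $v_0=v(1-\theta^2)$, the result is

$$\sqrt{\mathbb EA_J}\le\sqrt{\frac{m\nu}{1-\theta^2}}\left(\frac{\sqrt{m+1}+1}{\sqrt{m-2}}+r_j\right). \tag{13}$$

We use (12) when $\theta\ge\min(\sqrt{r_j},1/2)$ and (13) otherwise. In both cases

$$\mathbb EA_J\le mD_j,\qquad D_j=\nu\,(1+cd^{-1/2})\,(1+2\sqrt{r_j})^4. \tag{14}$$

### C. The entropy of the block gains

Cut the period into $\lfloor n_j/d\rfloor$ equal intervals. Each has $d\le m\le2d$. Let $J$ and $J'$ be neighbors and let $J''$ be their union. By orthogonality,

$$|\alpha_J-\alpha_{J''}|^2\int_J|y_0|^2dx\le A_{J''},$$

and the same holds for $J'$. The Cauchy–Schwarz inequality, together with (8) and (14), gives

$$\mathbb E|\alpha_J-\alpha_{J'}|\le4\sqrt{D_j/v_0}.$$

Round each $\alpha_J$ to a square grid of step $\sqrt{D_j/(dv_0)}$. Let $\hat\alpha_j(x)$ be the resulting piecewise constant function. In units of the grid step, each jump of $\hat\alpha_j$ is a point $p\in\mathbb Z^2$ with $\mathbb E|p|\le4\sqrt d+2$. Comparison with the distribution proportional to $(1+|p|)^{-3}$ shows that its entropy is at most $c\log d$. The first value of $\hat\alpha_j$ has entropy bounded independently of $M$, because $\mathbb E|\alpha_J|\le\sqrt{2v/v_0}$.

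Since $\sum_jn_j\le n$, the joint entropy of all rounded gains satisfies

$$H\le cn\,\frac{\log d}{d}+o(n). \tag{15}$$

By (14) and orthogonality, the residual $e_j=y_1-\hat\alpha_jy_0$ satisfies

$$\mathbb E\int_0^T|e_j|^2dx\le n_jD_j\,(1+1/d). \tag{16}$$

### D. The output entropy and the conditional entropy

Fix $\delta_*>0$. Let $Y$ be the vector of the $n'$ output coefficients $u_1(k)$ with $|k|\le(1-\delta_*)N_0$. We use exactly those $\chi_j$ that do not vanish identically in this range. By Lemma 1,

$$h(Y)=n'\log(\pi ev).$$

Because $\sum_j\chi_j^2=1$, the coefficient $Y_k$ differs from a function of the input and of the rounded gains by

$$R_k=\sum_j\chi_j(k)\,e_j(k),$$

where $e_j(k)$ are the Fourier coefficients of the residuals.

Let $D(k)$ be the largest $D_j$ with $\chi_j(k)\ne0$. The Cauchy–Schwarz inequality and (16) give

$$\sum_k\frac{\mathbb E|R_k|^2}{D(k)}\le\sum_j\frac{\mathbb E\int|e_j|^2dx}{D_j}\le n\,(1+1/d).$$

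Conditioning on the rounded gains lowers the entropy by at most $H$. Comparing $R$ with independent Gaussian variables of variances $D(k)$, we obtain

$$h(Y\,|\,\{C\})\le H+\sum_k\log\big(\pi D(k)\big)+n\,(1+1/d).$$

The mutual information is at least $h(Y)-h(Y\,|\,\{C\})$. We let $M\to\infty$ and then $\delta_*\to0$, and arrive at

$$I_G\ge\log(1+\mathrm{SNR})-\frac{c}{\sqrt d}-4\int_0^1\log\Big(1+c\sqrt\mu\,(d/\delta)^{a_1/2}\Big)d\delta. \tag{17}$$

For $\mu\ge1$ we take $d=4$, and the loss in (17) is at most $2\log\mu+c$. For $\mu<1$ we use $\log(1+y)\le a_1y^{1/a_1}$. The loss is then at most $cd^{-1/2}+c\mu^{1/(2a_1)}d^{1/2}$. The choice $d=4\mu^{-1/(2a_1)}$ bounds it by $c\mu^b$ with $b=1/(4a_1)$. These two estimates prove (7). ∎

## V. Capacity and optimal input signal distribution

Let the user occupy the whole passband, $\tilde W=W$. Let $\mathcal C_M$ be the supremum of $n^{-1}I(\{C\};\{\tilde C\})$ over all input distributions with average power at most $P$. For this channel Ref. [9] shows that $\mathcal C_M\le\log(1+\mathrm{SNR})$ for every $M$. With $\mathcal C=\liminf_{M\to\infty}\mathcal C_M$, Theorem 3 gives the following.

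**Corollary 4.** *For $\tilde W=W$ and $\tilde\beta\ge2$,*

$$\log(1+\mathrm{SNR})-\log\big(1+c_0\mu^b+c_0\mu^2\big)\ \le\ I_G\ \le\ \mathcal C\ \le\ \log(1+\mathrm{SNR}).$$

At fixed SNR, the capacity therefore tends to Shannon's value whenever $\gamma LP/\sqrt{\tilde\beta}\to0$. This allows $\gamma LP\to\infty$. It also allows $(\gamma LP)^2\log\tilde\beta/\tilde\beta\to\infty$, where the second-order correction of Refs. [2, 3] diverges. In the same limit no input distribution, with or without memory, gains a positive rate over independent Gaussian symbols.

Next, fix the fiber and the two spectral densities, with $\kappa$ small enough that the left-hand side in Corollary 4 is positive. That side does not depend on $W$. The capacity per unit time, $\mathcal CW/2\pi$, then lies between two positive multiples of $W$ as $W\to\infty$.

Finally, we return to arbitrary $\tilde W\ge W$, still with $\tilde\beta\ge2$, and choose the common launch level. Put $\kappa_0=|\gamma|QL\sqrt{L/|\beta|}$, so that $\mu=\kappa_0(1+\mathrm{SNR})^{3/2}$. If $\kappa_0<1$, the level at which $\mu=1$ gives

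$$I_G\ge\frac23\log\frac1{\kappa_0}-\log(1+2c_0).$$

The coefficient $2/3$ is the familiar one from the Gaussian-noise model [5]. In that model the peak rate contains the additional term $-\frac13\log\log(|\beta|L\tilde W^2)$. The bound above holds for any number of channels.

## VI. Conclusion

We have bounded the Kerr penalty of the uniformly loaded, band-limited NLSE channel by a function of $\mu$ alone, for a central user with $\tilde\beta\ge2$. The bound rests on one property of the propagation. Within a time–frequency block, the accumulated Kerr effect is a common phase rotation plus an error controlled by the spectral density, and the total power does not enter.

The result has three limitations. First, the proof uses Lemma 1, so it does not cover the unfiltered NLSE or an empty guard band. Second, the bound is close to (1) only when $\kappa\sqrt{1+\mathrm{SNR}}$ is small, so it does not describe the limit $\mathrm{SNR}\to\infty$ at fixed $\kappa$. Third, we do not show that a loss must occur when $\mu$ is large.

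## Appendix A: Proof of Proposition 2

### 1. Short notations and reduction to a unit window

We write $Z=O(\rho)$ if for every $p<\infty$ one has $\|Z\|_p\le c_p\lambda^{a_p}\rho$, where $c_p$ and $a_p$ depend only on $p$. For functions, the bound is meant at each $z$ and $x$. Products are estimated by Hölder's inequality, ordinary integrals by Minkowski's inequality, and stochastic integrals by the Burkholder–Davis–Gundy inequality. By Lemma 1, every estimate at fixed $z$ is a Gaussian calculation. For Gaussian polynomials of bounded degree all the norms $\|\cdot\|_p$ are equivalent [17].

We put $q^+=q$ and $q^-=\bar q$. The derivative of a functional $Z(q)$ in the direction $h$ is $DZ[h]$. The gradient $\nabla$ and the Laplacian $\Delta$ refer to the real space of fields in the band $B$, with scalar product $\langle h,h'\rangle=\operatorname{Re}\int_0^Th\bar h'dx$. The Itô correction is $\frac\nu4\Delta$.

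In both appendices $\int dk$ means $T^{-1}\sum_k$ over the lattice. The kernel $\Pi(x)=\int_Be^{ikx}dk$ satisfies, for $T\ge8$ and $|x|\le2$,

$$\Pi(0)\le N,\qquad |\Pi(x)|\le\frac1{|x|},\qquad \int_0^x\Pi(y)\,dy=O(1). \tag{A1}$$

For the last bound, the symmetric part of $B$ gives a bounded partial sum of the series $\sum\sin(kx)/k$, and the rest of $B$ gives at most $c\lambda$.

**Lemma 5.** *Consider (4) and (6) on an interval $[0,\tau]$ with $\tau\le1$. Let $T\ge8$ and $v_z,\nu\le\epsilon^2$. Let $f$ and $g$ be supported in $|x|<1$, with the derivatives $\partial_z^i\partial_x^j$ bounded by 1 for $i\le1$, $j\le3$. Then $\mathcal D(f,g)=O(\epsilon^4)$.*

There is also a trivial bound. Applying Itô's formula to $q(f)\overline{q(g)}$ and using (5) expresses $\mathcal D$ through terms that do not contain $\mathcal N$. This gives

$$\mathcal D(f,g)=O(\epsilon^2). \tag{A2}$$

To deduce Proposition 2 from Lemma 5, normalize $\|f\|_*=\|g\|_*=1$. Use a smooth dyadic partition to write $f=\sum_{i\ge0}f_i$, where $f_i$ is supported in $|x|<2^i$ and its derivatives are at most a constant times $2^{-ai}$. Do the same for $g$, and put $R=2^{\max(i,j)}$.

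If $8R\le T$, we apply Lemma 5 to the field $Rq(R^2z,Rx)$. It solves (4) with the same $\lambda$, with $\tau=R^{-2}$ and $\epsilon^2=R^3v$. Rescaling multiplies the derivatives of each test function by at most $R^5$. Hence

$$\mathcal D(f_i,g_j)=O\big(v^2R^{16}2^{-a(i+j)}\big).$$

If $8R>T\ge1/v$, the argument for (A2) gives $O(vR^22^{-a(i+j)})$, which is within the same bound. The sum over $i,j$ converges for $a\ge17$. Taking $a$ also larger than the exponent of $\lambda$ for $p=4$ proves Proposition 2.

The rest of this appendix proves Lemma 5. Integrals over $x$ are taken over $[-1,1]$.

### 2. The transfer matrix

We call a smooth random function $h$ *admissible of size $\rho$* if, for every interval $I\subset[-1,1]$ with left end $x_I$,

$$\int_Ih\,dx=O(\rho|I|^{1/2}),\qquad \int_Ih(x)\int_{x_I}^xq^\pm(y)\,dy\,dx=O(\rho\epsilon|I|). \tag{A3}$$

Appendix B.1 shows that $q^\pm$ are admissible of size $\epsilon$.

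For a complex parameter $\zeta$ define

$$U[h]=\begin{pmatrix}0&h\\-\sigma\bar h&0\end{pmatrix},\qquad U=U[q],\qquad F_x=\zeta UF,\qquad F(0)=1.$$

Since $\det F=1$, the entries of $F^{-1}$ are linear in those of $F$.

**Lemma 6.** *There is $\epsilon_0\le1$, equal to an absolute constant times a fixed negative power of $\lambda$, such that for $|\zeta|\le\epsilon_0/\epsilon$*

$$\sup_{|x|\le1}|F(x)|=O(1),\qquad F(y)=\Big(1+\zeta\int_x^yU\Big)F(x)+O(|y-x|^{4/5})\quad(x<y). \tag{A4}$$

*Proof.* We apply the Kolmogorov criterion for rough paths [18, Theorem 3.1] to (A3) with $h=q^\pm$. It gives a random variable $H=O(\epsilon_0)$ such that the first two iterated integrals of $\zeta U$ over any $I$ are at most $H|I|^{2/5}$ and $H^2|I|^{4/5}$. By Lyons' extension theorem [19, Theorem 2.2.1], the $j$-th iterated integral is then at most $(cH|I|^{2/5})^j/(2j/5)!$.

Choose $\epsilon_0$ so that $H\le1$ with probability at least $1/2$. On this event the series for $F$ gives $\sup|F|\le c$. We now use the Gaussian isoperimetric inequality [20], as in Ref. [21]. With probability at least $1-e^{-r^2}$, the field is $q'+h$ with $q'$ in this event and $\|h\|_{L^2}\le\epsilon r$. Variation of constants gives $\sup|F|\le ce^{cr}$. This proves the first bound in (A4).

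The remainder in the second bound is at most $cH^2|y-x|^{4/5}\sup|F|$. If $H|y-x|^{2/5}\le1$, this follows from the series. Otherwise it follows from the triangle inequality. ∎

The next lemma is the sewing argument of rough path theory [22], carried out for moments.

**Lemma 7.** *Let $|\zeta|\le\epsilon_0/\epsilon$. Let $G(x)$ be a polynomial of bounded degree in the entries of $F(x)$. Suppose that its coefficients are random functions of $x$ which are $O(1)$ together with their first derivatives. If $h$ is admissible of size $\rho$, then $\int Gh\,dx=O(\rho)$.*

*Proof.* By (A4),

$$G(y)-G(x)=\epsilon^{-1}\sum_\pm G^\pm(x)\int_x^yq^\pm+O(|y-x|^{4/5}),$$

with $G^\pm=O(1)$ and $G^\pm(y)-G^\pm(x)=O(|y-x|^{1/2})$. Put

$$\Xi_I=G(x_I)\int_Ih+\epsilon^{-1}\sum_\pm G^\pm(x_I)\int_Ih\int_{x_I}^xq^\pm .$$

If $I'$ and $I''$ are the halves of $I$, then $\Xi_I-\Xi_{I'}-\Xi_{I''}=O(\rho|I|^{13/10})$. The exponent exceeds 1, so these errors are summable over all dyadic intervals. The sums of $\Xi_I$ over fine partitions converge to $\int Gh$, and $\Xi_{[-1,1]}=O(\rho)$. ∎

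We also need derivatives with respect to $q$. Write $\hat h=F^{-1}U[h]F$. Then

$$DF[h]=\zeta F\int_0^x\hat h\,dy,\qquad D^2F[h,h]=2\zeta^2F\int_0^x\hat h(y)\int_0^y\hat h(y')\,dy'dy .$$

Summing the second formula over an orthonormal basis produces inner integrals $\int_0^y\Pi(\pm(y-y'))\,G(y')\,dy'$, with $G$ quadratic in $F$. They are $O(1)$ by (A1), because $G(y')=G(y)+O(|y-y'|^{1/2})$. Thus

$$\|\nabla F(x)\|_{L^2}=O(|\zeta|),\qquad \Delta F(x)=O(|\zeta|^2). \tag{A5}$$

By the Leibniz rule the same bounds hold for products of values of $F$, and for their integrals against bounded deterministic functions.

If $\epsilon>\epsilon_0/2$, Lemma 5 follows from (A2). From now on $\epsilon\le\epsilon_0/2$, and $\zeta=1$ unless stated otherwise.

### 3. The corrected product

We split the drift in (4) as $\mathcal X+E$, where

$$\mathcal X=iq_{xx}+2i\sigma|q|^2q,\qquad E=-2i\sigma(1-\Pi)(|q|^2q).$$

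The term $\mathcal X$ is the integrable NLSE, and $E$ is the effect of the filter. We construct a functional that is close to $\mathcal G_2=q(f)\overline{q(g)}$ and whose derivative along $\mathcal X$ does not grow with $N$.

Let $\sigma_3=\operatorname{diag}(1,-1)$, $S=F^{-1}\sigma_3F$ and $\mathcal P=(1+S)/2$. Then

$$\mathcal P_x=F^{-1}\sigma_3UF,\qquad D\mathcal P[h]=\Big[\mathcal P,\int_0^x\hat h\,dy\Big]. \tag{A6}$$

With $V=i\sigma_3(U_x-U^2)$, direct multiplication gives $U[\mathcal X]=V_x-[U,V]$. Hence $\hat{\mathcal X}=(F^{-1}VF)_x$, and

$$D\mathcal P[\mathcal X]=i\,\partial_x\hat q-[\mathcal P,V(0)]. \tag{A7}$$

This is the equivalence with the Heisenberg magnet [12, 13]. The last term is an infinitesimal conjugation by a constant matrix. It drops out of every trace of products of values of $\mathcal P$.

Fix a smooth function $\phi_1$ supported in $(-1,1)$ with integral 1. Put $\phi_2=-f_x$ and $\phi_3=-\bar g_x$, and define

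$$A_i=\int\phi_i\mathcal P\,dx,\qquad \mathcal G=\sigma\operatorname{tr}(A_1A_2A_3),$$

$$\mathcal B(x)=\sigma(\phi_1A_2A_3+\phi_2A_3A_1+\phi_3A_1A_2),\qquad \Psi(x)=\int_x^1[\mathcal B,\mathcal P]\,dy.$$

The three commutators in $\Psi(-1)$ cancel, so $\Psi(\pm1)=0$. Equations (A6) and (A7) and integration by parts give

$$D\mathcal G[h]=\int\operatorname{tr}(\Psi\hat h)\,dx,\qquad D\mathcal G[\mathcal X]=-i\int\operatorname{tr}(\mathcal B_x\hat q)\,dx. \tag{A8}$$

Now restore $\zeta$ in $F$ and consider the five quantities

$$\mathcal G,\qquad \partial_z\mathcal G,\qquad \epsilon\nabla\mathcal G,\qquad \epsilon^2\Delta\mathcal G,\qquad -i\zeta\int\operatorname{tr}(\mathcal B_x\hat q)\,dx,$$

where $\partial_z$ acts on the test functions. By Lemmas 6 and 7 and by (A5), each is $O(1)$ for $|\zeta|\le\epsilon_0/\epsilon$. Each is entire in $\zeta$ and vanishes at $\zeta=0$. Each is even, since $F(-\zeta)=\sigma_3F(\zeta)\sigma_3$. Cauchy's formula on the circle $|\zeta|=\epsilon_0/\epsilon$ shows that the value at $\zeta=1$ equals the coefficient of $\zeta^2$ up to $O(\epsilon^4)$.

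To first order in $\zeta$ we have $A_2=\zeta\int f\sigma_3U\,dx$ and $A_3=\zeta\int\bar g\sigma_3U\,dx$. So the coefficient of $\zeta^2$ in $\mathcal G$ is $\mathcal G_2$. For real $\zeta$, the fifth quantity is $D\mathcal G[\mathcal X]$ evaluated at the field $\zeta q$, so its coefficient is $D\mathcal G_2[iq_{xx}]$. The same use of Cauchy's formula gives $A_2,A_3=O(\epsilon)$, and hence $\mathcal B,\mathcal B_x=O(\epsilon)$.

We apply Itô's formula to $\mathcal G-\mathcal G_2$. The boundary terms, the explicit $z$-derivative, the Itô correction and the stochastic integral are all $O(\epsilon^4)$. So is $D\mathcal G[\mathcal X]-D\mathcal G_2[iq_{xx}]$. What remains is

$$\mathcal D(f,g)=\int_0^\tau D\mathcal G_2[\mathcal N]\,dz=\int_0^\tau D\mathcal G[E]\,dz+O(\epsilon^4). \tag{A9}$$

### 4. The contribution of the filter

We have $q=O(\epsilon N^{1/2})$, and the spectrum of $E$ lies in $|k|\ge N/\lambda$. Let $E_1=\partial_x^{-1}E$ and $E_2=\partial_x^{-2}E$. Stationarity in $x$ and Parseval's identity give

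$$E_1=O(\epsilon^3N^{1/2}),\qquad E_2=O(\epsilon^3N^{-1/2}).$$

Differentiating $\hat E_1$, we find

$$\hat E=\partial_x\hat E_1+\Theta S,\qquad \Theta=\sigma(E_1\bar q-\bar E_1q). \tag{A10}$$

We insert this into (A8) and integrate the first term by parts twice:

$$D\mathcal G[E]=-\int\operatorname{tr}\Big(\partial_x\big(F[\mathcal B,\mathcal P]F^{-1}\big)\,U[E_2]\Big)dx+\int\Gamma\,\Theta\,dx,\qquad \Gamma=\operatorname{tr}(\Psi S).$$

The first integral is $O(\epsilon N^{1/2})\,O(\epsilon^3N^{-1/2})=O(\epsilon^4)$. For the second we use a normal form, which removes the nonresonant part of $\Theta$ by integration by parts in $z$. The following lemma is proved in Appendix B.

**Lemma 8.** *One can write $\Theta=\Lambda_x+D\Upsilon[iq_{xx}]$, where $\Lambda$ and $\Upsilon$ are polynomials in the field with these properties.*

*(i) The functions $\Lambda q^\pm$ and $\Upsilon_xq^\pm$ are admissible of size $\epsilon^5$.*

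*(ii) One has $(\partial_z+\frac\nu4\Delta)\Upsilon=0$, $\Upsilon=O(\epsilon^4/N)$ and $\|\nabla\Upsilon(x)\|_{L^2}=O(\epsilon^3/N)$.*

*(iii) One has $D\Upsilon[\mathcal N]=O(\epsilon^6)$.*

Since $\operatorname{tr}([\mathcal B,\mathcal P]S)=0$, we have $\Gamma_x=2\operatorname{tr}(\Psi F^{-1}\sigma_3UF)$. This is linear in $q^\pm$, with coefficients of the kind allowed in Lemma 7. Therefore

$$\int\Gamma\Lambda_x\,dx=-\int\Gamma_x\Lambda\,dx=O(\epsilon^5).$$

Next apply Itô's formula to $\int\Gamma\Upsilon\,dx$. By (A4) and (A5), the quantities $\Gamma$, $\partial_z\Gamma$, $\nabla\Gamma$ and $\Delta\Gamma$ are $O(1)$. Properties (ii) and (iii) then give

$$\int_0^\tau\!\!\int\Gamma\,D\Upsilon[iq_{xx}]\,dx\,dz=-\int_0^\tau\!\!\int\Upsilon\,\big(D\Gamma[E]+D\Gamma[\mathcal X]\big)\,dx\,dz+O(\epsilon^4).$$

By (A10), $\int_0^x\hat E\,dy=O(N)$. Hence $D\Gamma[E]=O(N)$ by (A6), and this term contributes $O(\epsilon^4)$.

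In $D\Gamma[\mathcal X]$ we may replace $D\mathcal P$ by $i\partial_x\hat q$, by (A7). Inside $\Psi$ this derivative is integrated against $\phi_i$ or $\mathcal B$, and one integration by parts bounds those terms by $O(N^{1/2})$. So

$$D\Gamma[\mathcal X]=2i\operatorname{tr}(\Psi\,\partial_x\hat q)+O(N^{1/2}).$$

Finally,

$$\int\Upsilon\operatorname{tr}(\Psi\,\partial_x\hat q)\,dx=-\int\Upsilon_x\operatorname{tr}(\Psi\hat q)\,dx-\int\Upsilon\operatorname{tr}(\Psi_x\hat q)\,dx .$$

The first term is $O(\epsilon^5)$ by (i) and Lemma 7. The second is $O(\epsilon^4N^{-1/2})$. Thus $\int_0^\tau D\mathcal G[E]\,dz=O(\epsilon^4)$, and (A9) proves Lemma 5. ∎

## Appendix B: Estimates of the Gaussian polynomials

### 1. Wick polynomials

Let $a_k$ be the Fourier coefficients of $q$, with $a^+=a$ and $a^-=\bar a$. For signs $s_1,\dots,s_r$ and a kernel $m$ on $B^r$, put

$$\mathcal W[m](x)=T^{-r/2}\sum_{k\in B^r}m(k)\,:\!a_{k_1}^{s_1}\cdots a_{k_r}^{s_r}\!:\,e^{ix\sum s_ik_i},$$

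where the colons denote Wick ordering at variance $v_z$. Let $\|m\|^2=\int|m|^2dk$. We use the following standard facts [17]:

- $\mathcal W[m]=O(\epsilon^r\|m\|)$ and $\|\nabla\mathcal W[m](x)\|_{L^2}=O(\epsilon^{r-1}\|m\|)$.
- $(\partial_z+\frac\nu4\Delta)\mathcal W[m]=0$ if $m$ does not depend on $z$.
- The product of $\mathcal W[m]$ with a linear functional is their Wick product plus the single contractions.

For a nonempty set $A$ of indices, let $[m]_A^2$ be the supremum over $\omega$ of the integral of $|m|^2$ on the hyperplane $\sum_{i\in A}s_ik_i=\omega$. The integral is over $r-1$ free variables. We write $[m]$ when $A$ contains all indices, and $[m]_{\ne i}$ when it omits only $i$.

Take $h=\mathcal W[m]$ in (A3). By Parseval's identity, the first integral is $O(\epsilon^r[m]|I|^{1/2})$. Likewise, the Wick part of the second integral is $O(\epsilon^{r+1}[m]|I|)$.

The contraction of the $i$-th factor in the second integral has the kernel

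$$v_z\int dk_i\,m(k)\int_Ie^{i\omega x}\,\vartheta(x,s_ik_i)\,dx,\qquad \omega=\sum_{j\ne i}s_jk_j,\qquad \vartheta(x,k)=\int_{x_I}^xe^{ik(x-y)}dy. \tag{B1}$$

For $r\ge2$ we apply the Cauchy–Schwarz inequality in $k_i$ and then Parseval's identity in $(\omega,k_i)$. The contraction is $O(\epsilon^{r+1}[m]_{\ne i}|I|)$.

For $r=1$, suppose that $m(0)=O(1)$ and $m(k)=m(0)+O(|k|/N)$. Then (B1) is $O(\epsilon^2|I|)$, by (A1) and $|\vartheta|\le2/|k|$. In this case $\mathcal W[m]$ is admissible of size $\epsilon$. The choice $m=1$ covers $q^\pm$.

### 2. The splitting of $\Theta$

It suffices to prove Lemma 8 for $\sigma E_1\bar q$ and then subtract the complex conjugate. Take the signs $(+,-,+,-)$ and put

$$p=k_1-k_2+k_3,\qquad k=p-k_4.$$

The filter $1-\Pi$ removes the contractions inside $|q|^2q$. Therefore

$$\sigma E_1\bar q=\mathcal W[m_4]+v_z\mathcal W[m_2],\qquad m_4=-\frac{2}{p}\,\mathbf 1_{p\notin B},\qquad m_2=2\int_Bm_4\,dk_3 .$$

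We have $m_4=O(1/N)$. On its support an edge of $B$ lies between $k_4$ and $p$. Hence $0<|k|\le4N$, and both $k_4$ and $p$ are within $|k|$ of an edge. For the same reason $m_2$, which depends only on $k_1-k_2$, is $O(|k_1-k_2|/N)$.

The linear flow acts by $D\mathcal W[m][iq_{xx}]=\mathcal W[-i\Omega m]$, where

$$\Omega=k_1^2-k_2^2+k_3^2-k_4^2=p^2-k_4^2-2(k_1-p)(k_3-p).$$

Put $\rho=(|k|/N)^{1/4}$, and let $\mathcal R$ be the set where $|\Omega|\le N^2\rho^2$. For fixed $p$ and $k_4$,

$$\iint_{B^2}\mathbf 1_{\mathcal R}\,dk_1dk_3\le cN^2\rho. \tag{B2}$$

Indeed, either $|k_1-p|\le N\rho$, or $k_3$ is confined to an interval of length $N\rho$. The lattice causes no loss, because $cN\rho\ge|k|\ge2\pi/T$.

We define

$$\Lambda=\mathcal W[m_\Lambda]+v_z\mathcal W[m'],\qquad m_\Lambda=\frac{m_4\mathbf 1_{\mathcal R}}{ik},\qquad m'=\frac{m_2}{i(k_1-k_2)},$$

$$\Upsilon=\mathcal W[m_\Upsilon],\qquad m_\Upsilon=\frac{m_4(1-\mathbf 1_{\mathcal R})}{-i\Omega},$$

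with $m'=0$ at $k_1=k_2$. Then $\sigma E_1\bar q=\Lambda_x+D\Upsilon[iq_{xx}]$.

For fixed $k$, the variable $k_4$ ranges over a set of measure at most $|k|$. Together with (B2) this gives

$$\|m_\Lambda\|^2=O\Big(\int\frac{\rho}{|k|}\,dk\Big)=O(1),\qquad \|m_\Upsilon\|^2=O\Big(\int\frac{|k|}{N^4\rho^4}\,dk\Big)=O(N^{-2}).$$

The second bound proves (ii). We also have the pointwise bounds $m'=O(1/N)$ and $k\,m_\Upsilon=O(N^{-2})$.

### 3. Proof of (i)

Let $m$ be any of $m_\Lambda$, $m'$ and $ik\,m_\Upsilon$, and let $r$ be its degree. In all three cases $\|m\|=O(1)$. We show that

$$\mathcal W[m]\,q^\pm=\mathcal W[m\otimes1]+v_z\sum_{i:\ s_i=\mp}\mathcal W[m^{(i)}],\qquad m^{(i)}=\int_Bm\,dk_i,$$

is admissible of size $\epsilon^{r+1}$.

For the first term, $[m\otimes1]_A\le\|m\|$ whenever $A$ contains the last index. By B.1 this covers everything in (A3) except the contraction of the last factor. That contraction equals

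$$v_z\int_I\mathcal W[m](x)\int_{x_I}^x\Pi(\pm(x-y))\,dy\,dx,$$

which is $O(\epsilon^{r+2}|I|)$ by (A1).

For $m=m'$, the kernel $m^{(i)}$ is the integral of a function of size $O(1/N)$ over a translate of $B$. It is $O(1)$ and has Lipschitz constant $O(1/N)$. The case $r=1$ of B.1 applies.

For the quartic kernels we must show that $[m^{(i)}]_A=O(1)$ whenever $|A|\ge2$. For $m=ik\,m_\Upsilon$ this follows from $m^{(i)}=O(1/N)$.

For $m=m_\Lambda$, let $\mathrm{dist}(\cdot)$ denote the distance to the nearest edge of $B$. Integration over $k_i$ is integration over $k$, and $m_\Lambda=O(1/(N|k|))$. Hence

$$m_\Lambda^{(i)}=O\Big(\frac1N\log\frac{8N}{\mathrm{dist}(k_4)}\Big)\quad(i\le3),\qquad m_\Lambda^{(4)}=O\Big(\frac1N\log\frac{8N}{\mathrm{dist}(p)}\Big).$$

The square of each logarithm has integral at most $cN$ in its own variable. For $i\le3$ we can take $k_4$ as one of the two free variables on the hyperplane. For $i=4$ and $|A|=2$ we can take $p$. In these cases $[m_\Lambda^{(i)}]_A=O(1)$.

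The remaining case is $i=4$ and $|A|=3$, where $p$ is fixed. Minkowski's inequality and (B2) give

$$[m_\Lambda^{(4)}]=O\Big(\int\frac{(N^2\rho)^{1/2}}{N|k|}\,dk\Big)=O(1).$$

### 4. Proof of (iii)

Let $Z$ be the real or the imaginary part of $\Upsilon(x)$. Then

$$DZ[\mathcal N]=\langle Y,q\rangle,\qquad Y=-2i\sigma\,\Pi\big(|q|^2\nabla Z\big).$$

The vector field $Y$ has zero divergence. Differentiating $\nabla Z$ gives the trace of the antisymmetric operator $\Pi\,i|q|^2\,\Pi$ times the symmetric Hessian of $Z$, which vanishes. Differentiating $|q|^2$ gives a multiple of $\Pi(0)\,DZ[iq]$. This vanishes because $Z$ is invariant under a constant phase rotation.

For a polynomial vector field of bounded degree, the expansion in Hermite polynomials gives

$$\Big\|\langle Y,q\rangle-\frac{v_z}{2}\operatorname{div}Y\Big\|_2^2\le c\,v_z\,\mathbb E\|Y\|_{L^2}^2 .$$

By Hölder's inequality at each point of the period and the equivalence of moments,

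$$\mathbb E\|Y\|_{L^2}^2\le c\,\epsilon^4N^2\,\mathbb E\|\nabla Z\|_{L^2}^2=O(\epsilon^{10}).$$

Hence $DZ[\mathcal N]=O(\epsilon^6)$. This completes the proof of Lemma 8. ∎
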